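# A SHARP BIAS THRESHOLD FOR NON-NEGATIVE REGRESSION ESTIMATORS AT A BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beta kernel smoothers are non-negative and have bias of order $b$, but their variance at an endpoint is of order $(nb)^{-1}$. We determine how far any non-negative estimator, linear or not, can improve on this. The design is fixed, and the responses are non-negative and uncorrelated with a common variance. Bias and variance at the endpoint are maximized over all such laws and over curves with bounded first and $s$th derivatives, $s\ge2$. There is a critical bias $B^\star$, of order $n^{-s/(2s+1)}$, at which the least variance changes its order. For bias a fixed fraction below $B^\star$ it has the beta kernel order, and we find its exact constant. For bias a fixed multiple above $B^\star$ it has the usual minimax order. When $s=2$ the jump is from $n^{-3/5}$ to $n^{-4/5}$, and the bias of the optimally tuned triangular-kernel local linear smoother is below the threshold. If $nb\to\infty$ and $b=o(B^\star)$, the beta smoothers have efficiency $8/9$ among all non-negative estimators. This efficiency persists for independent errors when $b$ is smaller by a further logarithmic factor.

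*Key words and phrases:* Beta kernels, bias-variance trade-off, boundary bias, local linear regression, lower bounds, range respecting estimators.

## 1. Introduction

At the end of the design interval a smoother sees data on one side only. The local linear smoother removes the resulting bias by extrapolation. Its endpoint bias is of order $b$ and its variance of order $n^{-1}b^{-1/2}$, where $b$ is the squared bandwidth. However, it uses negative weights, and can turn non-negative data into a negative estimate. Chen (2000) obtained bias of order $b$ with non-negative weights by using beta kernels. The endpoint variance then grows to order $(nb)^{-1}$.

Later work has examined this loss for particular estimators. Zhang and Karunamuni (2010) studied the boundary performance of beta kernel density estimators. Bertin and Klutchnikoff (2011) showed that they are not minimax in $L^p$ for $p\ge4$. Bertin, Genest, Klutchnikoff and Ouimet (2023) and Ouimet (2026) treated Dirichlet and gamma kernels. These results leave open whether some other non-negative estimator, perhaps a nonlinear one, has both the bias and the variance of the local linear smoother.

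Without a sign constraint, Low (1995) found the best trade-off between maximal bias and maximal variance for linear functionals in Gaussian noise. For a curve at a point it is a power law. Derumigny and Schmidt-Hieber (2023) gave general lower bounds, and showed in sparse models that a sufficiently small bias constant inflates the variance polynomially. Conflicts between range constraints and exact unbiasedness were studied by Hoeffding (1984) and by Jacob and Thiery (2015). Doss and Sethuraman (1989) showed that variances diverge as one approaches an unattainable unbiasedness.

This paper finds the asymptotically exact trade-off at an endpoint for non-negative estimators, including a discontinuity in its order. As in Chen (2000), only the first two moments of the errors are specified. Our least favourable laws are very skew and depend on $n$, so the results concern guarantees that hold for every error law.

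Section 2 gives the model. Section 3 treats estimators that stay within the range of the data. The main result, which assumes only non-negativity, is in Section 4, and an estimator attaining it is built in Section 5. Section 6 applies it to the local linear smoother, and Section 7 deals with independent errors. The longer derivations are in the Appendix.

## 2. The Model and the Beta Kernel Benchmark

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\ldots,n,$$
and wish to estimate $m(0)$. Fix an integer $s\ge2$ and positive constants $L,M,\sigma$. We assume that

(i) $\int_0^{x_i}f=(i-\frac12)/n$, where $f$ is a positive Lipschitz density on $[0,1]$;

(ii) $m\in\mathcal M=\{m\in C^s[0,1]:|m^{(1)}|\le L,\ |m^{(s)}|\le M\}$;

(iii) the $\epsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2$.

Let $\mathcal P$ be the set of all such pairs of a curve and an error law. Let $\mathcal P_+$ be the subset in which $m\ge0$ and all $Y_i\ge0$ almost surely. Our upper bounds also hold if the variances are merely at most $\sigma^2$.

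Write $N=nf(0)$ and $r=s/(2s+1)$. The Euclidean norm is $\|\cdot\|$, and a function is identified with its vector of values at the design points when convenient. The letters $c$ and $C$ denote positive constants independent of $n$. We repeatedly use the Riemann approximation $\sum\phi(x_i/k)\sim Nk\int_0^\infty\phi$, valid for continuous compactly supported $\phi\ge0$ when $k\to0$ and $nk\to\infty$.

Throughout, $B=B_n$ is a bound on the absolute bias, and
$$B\to0,\qquad nB\to\infty,\qquad v(B)=\frac{4\sigma^2L}{9NB}. \tag{2.1}$$

The quantity $v(B)$ comes from linear smoothers with non-negative weights. Fix $W,a>0$. If $w_i\ge0$, $\liminf\sum w_i\ge W$ and $\limsup L\sum w_ix_i/B\le a$, then
$$\sigma^2\|w\|^2\ge\{W^3/a+o(1)\}\,v(B). \tag{2.2}$$
Indeed, the Cauchy–Schwarz inequality gives
$$\lambda\sum w_i-L\sum w_ix_i\le\|w\|\Big\{\sum(\lambda-Lx_i)_+^2\Big\}^{1/2}.$$
Take $\lambda=3aB/W$ and note that the last sum is asymptotic to $N\lambda^3/(3L)$.

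Equality holds in (2.2) for the *triangular weights* $w_i\propto(\lambda-Lx_i)_+$. Here the normalization and $\lambda\sim3aB/W$ are chosen so that $\sum w_i=W$ and $L\sum w_ix_i=aB$.

Non-negative weights with sum one have maximal bias $L\sum w_ix_i$, attained at $m(x)=Lx$. So the least variance of such a smoother with maximal bias $B$ is asymptotic to $v(B)$.

At $x=0$ the two smoothers of Chen (2000) integrate a Beta$(1,1/b+1)$ or a Beta$(1,1/b)$ density over cells around the design points. Both kernels are asymptotically exponential with mean $b$. When $b\to0$ and $nb\to\infty$, their maximal bias is therefore $B\sim Lb$ and their variance is
$$\frac{\sigma^2}{2Nb}\{1+o(1)\}\sim\frac98\,v(B). \tag{2.3}$$

## 3. Estimators within the Range of the Data

The beta smoothers always lie between the smallest and the largest response. Under this constraint nonlinearity gains nothing, at any sample size.

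*Let $T$ be an estimator of $m(0)$ with $\min Y_i\le T\le\max Y_i$. Suppose that its absolute bias is at most $B$ and its variance at most $V<\infty$ throughout $\mathcal P$. Then there are weights $w_i\ge0$ with sum one such that*
$$\sup_{m\in\mathcal M}\Big|\sum w_im(x_i)-m(0)\Big|\le B\qquad\text{and}\qquad\sigma^2\|w\|^2\le V. \tag{3.1}$$

The derivation is in the Appendix. By (2.2) and (2.3), the beta smoothers have asymptotic efficiency $8/9$ in this class whenever $b\to0$ and $nb\to\infty$. Efficiency here means the ratio of maximal variances at equal maximal bias.

## 4. Non-negative Estimators

It is much weaker to ask only that non-negative data give a non-negative estimate. Any estimator can be made to satisfy this by truncation at zero, with no increase in mean squared error. Truncation does, however, change the bias. Define
$$V_+(B)=\inf\Big\{\sup_{\mathcal P_+}\mathrm{Var}(T):\ T\ge0,\ \sup_{\mathcal P_+}|E(T)-m(0)|\le B\Big\},$$
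where $T$ ranges over all measurable functions of the data.

Let $\gamma$ be the infimum of $\int_0^\infty\phi^2$ over functions with $\phi(0)=1$ whose $(s-1)$th derivative is Lipschitz with constant one. For $s=2$, Gao (2018) found $\gamma\approx0.26672$. Put
$$B^\star=r^r(1-r)^{1-r}M^{1-2r}\Big(\frac{\sigma^2}{2\gamma N}\Big)^r \tag{4.1}$$
and
$$\psi(\beta)=\inf_{0<a\le1}\frac{\{1-\beta(1-a)^r\}^3}{a},\qquad0\le\beta\le1. \tag{4.2}$$
Then $\psi(0)=1$, $\psi(1)=0$ and $\psi(\beta)\ge(1-\beta)^3$. Our main result is the following.

*Assume (i)–(iii) and (2.1), and let $B/B^\star\to\beta$. Then*
$$V_+(B)=\{\psi(\beta)+o(1)\}\,\frac{4\sigma^2L}{9NB}\qquad\text{if }0\le\beta\le1, \tag{4.3}$$
$$V_+(B)\asymp n^{-2s/(2s+1)}\qquad\text{if }1<\beta<\infty. \tag{4.4}$$

For $0<\beta<1$ the variance in (4.3) has order $n^{-(s+1)/(2s+1)}$. Lowering the permitted bias from $1.01B^\star$ to $0.99B^\star$ thus multiplies the least variance by a factor of order $n^{(s-1)/(2s+1)}$.

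When $\beta=0$, triangular weights are asymptotically optimal, and the beta smoothers again have efficiency $8/9$. Extra smoothness moves the threshold, but it does not reduce the variance far below the threshold.

The lower bound compares two curves of slope about $L$, one starting at zero and one at a multiple of $B$. The responses very near the endpoint are usually zero and occasionally large. The remaining responses can be arranged so that, outside a negligible event, they favour the higher curve by only a bounded likelihood ratio. A non-negative estimator with small mean under the lower curve must then draw part of its mean under the higher curve from the rare large responses. This produces the variance $(nB)^{-1}$. The Appendix gives the proof.

## 5. A Modified Estimator

We now prove the upper bounds in (4.3) and (4.4). For $\beta=0$, triangular weights with $W=a=1$ suffice. For $\beta>0$ we add a truncated correction to a triangular smoother of total weight less than one.

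The Appendix shows that for each $a\in[0,1)$ there is a linear estimator $Z$, with weights of either sign, for which
$$\begin{aligned}\sup_{\mathcal M}|E(Z)-m(0)|&\le\Big\{\frac{1-2r}{1-r}+o(1)\Big\}(1-a)^{-r}B^\star,\\ \mathrm{Var}(Z)&\le\Big\{\frac{8r}{1-r}+o(1)\Big\}(1-a)^{1-2r}B^{\star2}.\end{aligned} \tag{5.1}$$

Choose constants $a$ and $W$ with
$$\kappa=\frac{1-W}{\beta(1-a)^r}<1.$$
If $\beta\le1$, take both in $(0,1)$ and let $U=\sum w_iY_i$ have the corresponding triangular weights. If $\beta>1$, take $a=W=0$ and $U=0$.

Let $D$ be the slope of the line through the centroids of the data in $[0,n^{-1/5}]$ and in $[2n^{-1/5},3n^{-1/5}]$. The bounds on $m^{(1)}$ and $m^{(s)}$ imply a uniform bound on $m^{(2)}$. Hence $D$ estimates $m^{(1)}(0)$ with bias and variance $o(1)$, and
$$E(U)=Wm(0)+(aB/L)m^{(1)}(0)+O(B^2),$$
all uniformly in $m$.

Put $H=(1-W)Z-(aB/L)D$ and $d=m(0)-E(U)$. By (5.1), $|E(H)-d|\le B_1$ and $\mathrm{Var}(H)\le V_1$ uniformly, where
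$$B_1=\Big\{\kappa\frac{1-2r}{1-r}+o(1)\Big\}B,\qquad V_1=\Big\{8\kappa^2(1-a)\frac r{1-r}+o(1)\Big\}B^2.$$
Since $\kappa<1$, for large $n$ we have $B_1<B$ and
$$V_1\le8(1-a)B(B-B_1). \tag{5.2}$$

The modified estimator is
$$T=U+X_+,\qquad X=H-(B-B_1). \tag{5.3}$$
It is non-negative on non-negative data, and $E(T)\ge E(U)+E(X)\ge m(0)-B$.

To bound $E(T)$ from above, set $y=d+B$ and $\mu=d-B+2B_1$, so that $E(X)\le\mu$. Because $m(0)\ge0$ and $E(U)\le Wm(0)+aB$, we have $y\ge(1-a)B$. Also $y-\mu=2(B-B_1)>0$. Thus (5.2) gives $V_1\le4y(y-\mu)$.

We now use the mean-variance bound of Scarf (1958), which follows from $2X_+=X+|X|$:
$$E(X_+)\le\tfrac12\{\mu+(\mu^2+V_1)^{1/2}\}\le y.$$
Hence $E(T)\le m(0)+B$, and $T$ meets the bias constraint.

Finally, $\mathrm{Var}(X_+)\le V_1=O(B^2)$. For $\beta>1$ this is the upper bound in (4.4). For $\beta\le1$ we have $B^2=o\{v(B)\}$, so $\mathrm{Var}(T)\le\{W^3/a+o(1)\}v(B)$. Letting $W$ decrease to $1-\beta(1-a)^r$ and optimizing over $a$ gives the upper bound in (4.3).

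## 6. Comparison with the Local Linear Smoother

Let $s=2$. Consider the local linear smoother with the triangular kernel, the endpoint weighting recommended by Cheng, Fan and Marron (1997). Its equivalent kernel at zero is $k(u)=6(1-u)(1-2u)$ on $[0,1]$, and
$$\int_0^1k^2=\frac{24}5,\qquad\int_t^1(u-t)k(u)\,du=-t(1-t)^3.$$
With bandwidth $h$, its variance is therefore asymptotic to $24\sigma^2/(5Nh)$. By Taylor's formula its maximal bias is asymptotic to $Mh^2/20$.

The maximal mean squared error is asymptotically smallest at $h^5=480\sigma^2/(M^2N)$. The resulting maximal bias and the threshold (4.1) are
$$B_{ll}\approx0.591\,M^{1/5}(\sigma^2/N)^{2/5},\qquad B^\star\approx0.656\,M^{1/5}(\sigma^2/N)^{2/5}.$$
Their ratio is about $0.90$. The conclusion that it is below one does not depend on the numerical value of $\gamma$. The function $(1-u/\sqrt2)_+^2$ shows that $\gamma\le\sqrt2/5$, and this already gives a ratio below $0.93$. Thus (4.3) has the following consequence.

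*For $s=2$, every non-negative estimator whose maximal bias over $\mathcal P_+$ is at most $B_{ll}$ has maximal variance at least $cn^{-3/5}$ for large $n$.*

The local linear smoother has variance of order $n^{-4/5}$, while a beta smoother with the same maximal bias has variance of order $n^{-3/5}$. So the difference in order noted by Chen (2000, Section 6) cannot be removed by any non-negative estimator at that bias. The constant can be improved substantially, since (5.3) comes arbitrarily close to the factor $\psi(0.90)\approx0.025$ in place of $9/8$.

## 7. Extensions to Independent Errors

The laws that locate the threshold exactly are uncorrelated but dependent. The large variance itself does not need dependence. Let $V_+^{ind}$ be defined like $V_+$, with both suprema restricted to independent responses.

*If $nB\to\infty$ and $B=o\{(n\log n)^{-r}\}$, then*
$$V_+^{ind}(B)\sim\frac{4\sigma^2L}{9NB}. \tag{7.1}$$

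The beta smoothers therefore keep efficiency $8/9$ in this range. As $V_+^{ind}\le V_+$, the change of order under independence occurs within a factor of about $(\log n)^r$ of $B^\star$. We do not determine $V_+^{ind}$ inside that window.

The lower bounds do not carry over to responses in $[0,1]$, whose variance must vanish with their mean. Suppose that $b\to0$ and $nb^2\to\infty$. For such uncorrelated responses, a local linear smoother with bandwidth $k=\sqrt b$ has variance $V\le C\{m(0)+k\}/(nk)$. Truncation at zero changes its mean by at most $O(b)+\min\{V^{1/2},V/m(0)\}$. Considering $m(0)\le k$ and $m(0)>k$ separately shows that this is $O(b+n^{-1/2})=O(b)$. Truncation at one is symmetric. The truncated smoother thus has bias $O(b)$ and variance $O(n^{-1}b^{-1/2})$.

## Appendix

We use the following case of the minimax theorem of Sion (1958). If $\Phi(w,p)$ is continuous and affine in each argument, with $w$ in a compact convex set and $p$ in a convex set, then $\min_w\sup_p\Phi=\sup_p\min_w\Phi$.

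From now on $h=n^{-1/(2s+1)}$, so that $B^\star\asymp h^s$.

### Derivation of (3.1)

Fix $m\in\mathcal M$ and $\lambda>\min m(x_i)$. Put $u_i=\{\lambda-m(x_i)\}_+$ and $\pi=\sigma^2/(\sigma^2+\|u\|^2)$.

With probability $\pi$ let $\epsilon=u$. Otherwise let $\epsilon$ be normal with mean $-\pi u/(1-\pi)$ and covariance $\sigma^2(I-uu^\top/\|u\|^2)/(1-\pi)$. Then $\epsilon$ has mean zero and covariance $\sigma^2I$.

When $\epsilon=u$, all responses are at least $\lambda$. So $P(T\ge\lambda)\ge\pi$, and Cantelli's inequality gives
$$\lambda-V^{1/2}\|u\|/\sigma\le E(T)\le m(0)+B.$$
Letting $\lambda\downarrow\min m(x_i)$ shows that the inequality between the outer terms also holds for all smaller $\lambda$, for which $u=0$.

Now let $w$ range over $\{w\ge0:\sigma^2\|w\|^2\le V\}$, and put
$$\Phi\{w,(m,\lambda)\}=\lambda+\sum w_i\{m(x_i)-\lambda\}-m(0).$$
We have shown that $\min_w\Phi\le B$ for all $(m,\lambda)\in\mathcal M\times\mathbb R$. By the minimax theorem, a single $w$ has $\Phi\le B$ for all $(m,\lambda)$. As $\lambda$ is arbitrary, $\sum w_i=1$. Since $\mathcal M=-\mathcal M$, (3.1) follows.

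### Derivation of (5.1)

We follow the modulus of continuity method of Donoho (1994). Define
$$\omega_n(\delta)=\sup\{g(0):g\in2\mathcal M,\ \|g\|\le\sigma\delta\},\qquad\Omega=(2M)^{1-2r}\{\sigma^2/(\gamma N)\}^r.$$
We first show that $\omega_n(\delta)\sim\Omega\delta^{2r}$ for each $\delta>0$.

On a bounded interval, a bound on $\phi^{(s)}$ and bounds on $\phi$ at $s$ separated points bound all lower derivatives, by polynomial interpolation. Hence $\gamma>0$, and any square integrable competitor in the definition of $\gamma$ has bounded derivatives up to order $s$. Multiply such a competitor by a slowly varying cutoff, average over small shifts, and rescale slightly. This shows that $\gamma$ is approached by smooth compactly supported $\phi_0$ with $\phi_0(0)=1$ and $\sup|\phi_0^{(s)}|<1$.

Suppose that $\theta/\Omega\to y\in(0,\infty)$. Let $k=\lim h^{-1}\{\theta/(2M)\}^{1/s}$ and $\phi(u)=\phi_0(u/k)$. Then $g(x)=\theta\phi(x/h)$ satisfies
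$$g\in2\mathcal M\ \text{ for large }n,\qquad\|g\|^2/\sigma^2\to y^{1/r}\gamma^{-1}\int\phi_0^2. \tag{A.1}$$
This gives $\liminf\omega_n(\delta)/\Omega\ge\delta^{2r}$.

Conversely, let $g_n$ be feasible for $\omega_n(\delta)$, and put $\phi_n(u)=h^{-s}g_n(hu)$. Then
$$|\phi_n^{(s)}|\le2M,\qquad(nh)^{-1}\sum\phi_n^2(x_i/h)\le\sigma^2\delta^2.$$
Every fixed interval contains a point at which $\phi_n=O(1)$, so the sequence is bounded in $C^s$ on compact sets. Any locally uniform subsequential limit $\phi$ has $f(0)\int\phi^2\le\sigma^2\delta^2$. By scaling, it also has $\int\phi^2\ge\gamma|\phi(0)|^{1/r}(2M)^{-1/s}$. These two inequalities give the matching upper limit.

The function $\omega_n$ is finite and concave. Its supporting lines at $\delta$, divided by $\Omega$, therefore converge to the tangent of the limit. Thus $\omega_n(\delta')\le2B_0+V_0^{1/2}\delta'$ for all $\delta'\ge0$, where
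$$2B_0\sim(1-2r)\Omega\delta^{2r},\qquad V_0^{1/2}\sim2r\Omega\delta^{2r-1}.$$
Applied to $g=2m$, this says that for each $m\in\mathcal M$,
$$\min_{\sigma^2\|l\|^2\le V_0}\Big\{m(0)-\sum l_im(x_i)\Big\}\le B_0.$$
The minimax theorem and symmetry give $Z=\sum l_iY_i$ with absolute bias at most $B_0$ and variance at most $V_0$.

Finally, (4.1) shows that
$$\delta^2=\frac{2r}{(1-r)(1-a)}\qquad\text{implies}\qquad\Omega\delta^{2r}=\frac{2B^\star}{(1-r)(1-a)^r}. \tag{A.2}$$
This choice of $\delta$ yields (5.1).

### Two-point laws

The next two derivations use the same marginal laws. Given $0<m_0(x_i)\le m_1(x_i)$, put
$$t_i=m_1(x_i)+\sigma^2/m_1(x_i).$$
For $j=0,1$, let $Q_{ji}$ be the law on $\{0,t_i\}$ with mean $m_j(x_i)$. Then $Q_{1i}$ has variance $\sigma^2$, and its mass $p_i=m_1(x_i)/t_i$ at $t_i$ satisfies
$$p_i\le m_1^2(x_i)/\sigma^2,\qquad p_it_i^2\ge\sigma^2. \tag{A.3}$$

If $m_1(x_i)\le\sigma$ or $m_0(x_i)=m_1(x_i)$, the variance of $Q_{0i}$ is at most $\sigma^2$. To make it exactly $\sigma^2$, define $Q'_{0i}$ with mass $(1-n^{-2})m_0(x_i)/t_i$ at $t_i$, mass $n^{-2}m_0(x_i)/t_i'$ at a suitable $t_i'\ge t_i$, and the remaining mass at zero. The mean is unchanged, and
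$$Q'_{0i}\ge(1-n^{-2})Q_{0i}. \tag{A.4}$$

Rare contamination is also used against non-negative estimators by Jacob and Thiery (2015). The change of measure below is in the spirit of Brown and Low (1996).

### Derivation of (7.1)

Triangular weights give the upper bound.

For the lower bound, fix $K>1$ and put $\theta=3KB$. Let $\phi$ be smooth and non-increasing, with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Put
$$g(x)=\theta\phi\{x/(C\theta^{1/s})\},\qquad m_0(x)=Lx,\qquad m_1=m_0+g.$$
For $C$ and $n$ large, both curves are in $\mathcal M$. Also $\|g\|^2=O(nB^{1/r})=o(1/\log n)$.

Let $P_j=\prod_iQ_{ji}$ and $\Lambda=dP_1/dP_0$. Suppose that $T\ge0$ meets the bias constraint. Then $E_1(T)\ge\theta-B$. Since $\prod Q'_{0i}$ is in the model, (A.4) gives $E_0(T)\le B\{1+o(1)\}$. Hence
$$\begin{aligned}\{2K-2+o(1)\}B&\le E_1(T)-(K+1)E_0(T)\\&\le\{E_1(T^2)\}^{1/2}\Big[E_1\{1-(K+1)/\Lambda\}_+^2\Big]^{1/2}.\end{aligned} \tag{A.5}$$

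Put $q=C_1\log n$ and $\mathcal I=\{i:Lx_i\le q\theta\}$. Let $\Lambda'=\prod_{i\notin\mathcal I}(1+X_i)$ be the likelihood ratio of the remaining responses. For $i\notin\mathcal I$ we have $X_i\le1/q$, $E_0(X_i)=0$ and
$$E_0(X_i^2)=\frac{g^2(x_i)}{m_0(x_i)\{t_i-m_0(x_i)\}}\le\frac{2g^2(x_i)}{\sigma^2}.$$
Since $e^y\le1+y+y^2$ for $y\le1$, it follows that
$$E_0(\Lambda'^q)\le\exp(2q^2\|g\|^2/\sigma^2)=n^{o(1)}.$$
For $C_1$ large, therefore,
$$P_1(\Lambda'>1+1/K)\le(1+1/K)^{1-q}E_0(\Lambda'^q)\le n^{-2}=o(nB^3).$$
By (A.3), $\sum_{\mathcal I}p_i=O(nB^3\log^3n)$. So the $P_1$-probability of two or more non-zero responses in $\mathcal I$ is also $o(nB^3)$.

Exclude these two events. A zero response contributes a factor at most one to $\Lambda$. If all responses in $\mathcal I$ vanish, then $\Lambda\le K+1$. If only the $i$th is non-zero, then
$$1-\frac{K+1}\Lambda\le1-\frac{Km_0(x_i)}{m_1(x_i)}\le\frac{\theta-(K-1)Lx_i}{m_1(x_i)}.$$
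Using (A.3) again,
$$E_1\{1-(K+1)/\Lambda\}_+^2\le\sigma^{-2}\sum\{\theta-(K-1)Lx_i\}_+^2+o(nB^3)\sim\frac{9K^3NB^3}{(K-1)L\sigma^2}.$$

Now (A.5) gives $E_1(T^2)\ge\{(1-1/K)^3+o(1)\}v(B)$. Also $\{E_1(T)\}^2=O(B^2)=o\{v(B)\}$. Letting $K\to\infty$ proves (7.1).

### Derivation of the lower bound in (4.3)

There is nothing to prove when $\beta=1$. Along subsequences with $B\le B^\star/\log n$, the bound follows from (7.1). We may therefore assume that $B^\star/\log n\le B\le B^\star$, which implies
$$ch^{s-1}/\log^3n\le nB^3\le Ch^{s-1}.$$
Let $T\ge0$ meet the bias constraint and have maximal variance $V$. We may also assume that $V=O\{v(B)\}$.

*Step 1: two curves.* Fix $K>0$ and a smooth compactly supported $\phi$ with $\phi(0)=1$. Put $\theta=KB$ and $g(x)=\theta\phi(x/h)$. Suppose that $|g^{(s)}|\le2M$ for large $n$, and let $\delta=\lim\|g\|/\sigma$. The choice of $K$ and $\phi$ is made in Step 5.

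With $e_n=\frac12\sup|g^{(1)}|\to0$, define
$$m_0(x)=(L-e_n)x+\tfrac12\{\theta-g(x)\},\qquad m_1=m_0+g.$$
Both curves are in $\mathcal M$ and have slopes in $[L-2e_n,L]$. Their values at zero are $0$ and $\theta$.

Put $R=\log^3n$ and $\mathcal I=\{i:x_i\le\theta R^2\}$, and let $\mathcal J$ be the complement of $\mathcal I$. Write $g_i=g(x_i)$ and $\delta_n^2=\sum_{\mathcal J}g_i^2/\sigma^2$. Because $\theta R^2=o(h)$, we have $g_i>0$ on $\mathcal I$, $\delta_n\to\delta$, and $\delta_n\asymp\theta/h^s\ge c/\log n$.

*Step 2: the responses in $\mathcal J$.* We construct uncorrelated variables $\xi_i$, $i\in\mathcal J$, with mean zero and values in $\{-m_0(x_i)/2,\ 2\sigma^2/m_0(x_i)\}$, such that
$$S=\frac{\sum_{\mathcal J}g_i\xi_i}{\sigma^2\delta_n^2}\qquad\text{satisfies}\qquad|S|\le R\ \text{ almost surely}. \tag{A.6}$$
Each $\xi_i$ then automatically has variance $\sigma^2$.

First take the $\xi_i$ independent. Then $\mathrm{Var}(S)=\delta_n^{-2}=O(\log^2n)$, and the summands of $S$ are bounded by $C/(\delta_nR)^2\le1$. By Bernstein's inequality, the event $G=\{|S|\le R\}$ has probability at least $1-2e^{-R}$ for large $n$.

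List $1$, $\xi_i/\sigma$ and $\xi_i\xi_j/\sigma^2$ for $i<j$ as $\chi_0=1,\chi_1,\ldots$. There are at most $n^2$ of these functions. They are orthonormal and bounded by $Cn^2$. The matrix $\Gamma$ with entries $E(\chi_\alpha\chi_{\alpha'}1_G)$ thus differs from the identity by $O(n^4e^{-R})$ in each entry.

Solve $\Gamma y=(1,0,\ldots,0)^\top$. As $e^{-R}$ is smaller than every power of $n^{-1}$, we have $\sum y_\alpha\chi_\alpha=1+o(1)$ uniformly. So $1_G\sum y_\alpha\chi_\alpha$ is a probability density, and under it every $\chi_\alpha$ with $\alpha\ne0$ has mean zero. This is the required law.

Now set
$$Y_i=m_0(x_i)+\xi_i+(z-S)g_i,\qquad i\in\mathcal J, \tag{A.7}$$
where the scalar $z$ and the vector $Y_{\mathcal I}$ will be jointly independent of $\xi$. On $\mathcal J$, the vector $\xi-Sg$ has covariance $\sigma^2I-\delta_n^{-2}gg^\top$. Consequently, if $E(z)=j\in\{0,1\}$ and $\mathrm{Var}(z)=\delta_n^{-2}$, then $Y_{\mathcal J}$ has mean $m_j$ and covariance $\sigma^2I$.

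Put $A=h^{-3(s-1)/4}$. For large $n$, the responses (A.7) are non-negative whenever $-R\le z\le1+A$. To check this, note that $Y_i\ge m_0(x_i)/2+(z-S)g_i$.

- If $g_i\ge0$, this is at least $c\theta R^2-C\theta R>0$.
- If $g_i<0$, then $x_i\ge ch$, and it is at least $ch-C(1+A+R)h^s>0$.

*Step 3: two laws.* By (A.3), $\rho=\sum_{\mathcal I}p_i=O(nB^3R^6)$. In particular $\rho R\to0$ and $\rho^2=o(nB^3)$. Put $z_1=1-1/(\delta_n^2A)$, which tends to one.

Under $P_1$, let $Y_{\mathcal I}$ have law $\prod_{\mathcal I}Q_{1i}$. Independently, let $z$ have mean one and values $z_1$ and $1+A$. Its variance is $\delta_n^{-2}$, and
$$P_1(z\ne z_1)=(1+\delta_n^2A^2)^{-1}=o(nB^3).$$

Under $P_0$, let $Y_{\mathcal I}$ have law $\prod_{\mathcal I}Q'_{0i}$, and let $z$ have conditional mean zero given $Y_{\mathcal I}$. Its two possible values are

- $z_1$ and $-R$, if $Y_{\mathcal I}\ne0$;
- $z_1$ and $-\nu/z_1$, if $Y_{\mathcal I}=0$.

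The conditional variances are $z_1R$ and $\nu$. Choose $\nu$ so that $\mathrm{Var}(z)=\delta_n^{-2}$. Since $P_0(Y_{\mathcal I}\ne0)\le\rho$, $\rho R\to0$ and $\delta_n$ is bounded, we have $\nu\sim\delta_n^{-2}$. In particular $\nu/z_1\le R$. Moreover,
$$P_0(z=z_1\mid Y_{\mathcal I})\to\begin{cases}1,&Y_{\mathcal I}\ne0,\\(1+\delta^2)^{-1},&Y_{\mathcal I}=0.\end{cases} \tag{A.8}$$

Under both laws $z$ is uncorrelated with $Y_{\mathcal I}$. Hence $(m_0,P_0)$ and $(m_1,P_1)$ belong to $\mathcal P_+$.

*Step 4: extracting weights from $T$.* Let $\tau$ be the conditional mean of $T$ given $z=z_1$ and $Y_{\mathcal I}=0$. For $i\in\mathcal I$, let $t_iw_i$ be its conditional mean given $z=z_1$, $Y_i=t_i$, and all other responses in $\mathcal I$ equal to zero. Put $w_i=0$ on $\mathcal J$. These numbers are non-negative. They are the same under both laws, because only $\xi$ remains to be averaged.

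Under $P_0$ we may discard all other events, since $T\ge0$. By (A.4) and (A.8),
$$\frac\tau{1+\delta^2}+L\sum w_ix_i\le\{1+o(1)\}B. \tag{A.9}$$

Under $P_1$ the other events have probability at most $\rho^2+P_1(z\ne z_1)=o(nB^3)$. Also $E_1(T^2)\le V+(\theta+B)^2=O\{(nB)^{-1}\}$. By the Cauchy–Schwarz inequality, those events contribute $o(B)$ to $E_1(T)$. Since $p_it_i=m_1(x_i)\le\theta+Lx_i$,
$$\theta-B\le\tau+\theta\sum w_i+L\sum w_ix_i+o(B). \tag{A.10}$$
Jensen's inequality and (A.3) give
$$V+o\{v(B)\}\ge E_1(T^2)\ge\{1+o(1)\}\sigma^2\|w\|^2. \tag{A.11}$$

Pass to a subsequence along which $V/v(B)$ tends to its lower limit and $L\sum w_ix_i/B\to a$. By (A.9), $0\le a\le1$ and $\limsup\tau/B\le(1+\delta^2)(1-a)$. Then (A.10) yields
$$\liminf\sum w_i\ge W(a):=1-\frac{2+\delta^2(1-a)}K.$$
Provided that $W(0)>0$, (2.2) and (A.11) imply
$$\liminf\frac V{v(B)}\ge\inf_{0<a\le1}\frac{W(a)^3}a. \tag{A.12}$$
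The limit $a=0$ cannot occur, for (2.2) would then make $V/v(B)$ unbounded.

*Step 5: choice of the curves.* If $\beta=0$, then $\theta/h^s\to0$. Any $K>2$ and any $\phi$ are allowed, and $\delta=0$. The bound (A.12) is $(1-2/K)^3$, which tends to $\psi(0)=1$ as $K\to\infty$.

Let $0<\beta<1$. The function minimized in (4.2) diverges at $a=0$ and has slope tending to $+\infty$ at $a=1$. It therefore has a minimizer $a_\star\in(0,1)$. Put $W_\star=1-\beta(1-a_\star)^r$, and take
$$K=\frac2{(1-r)\beta(1-a_\star)^r},\qquad\delta_\star^2=\frac{2r}{(1-r)(1-a_\star)}.$$
By (A.2), $\theta/\Omega\to\delta_\star^{2r}$. By (A.1), $\phi$ can be chosen to satisfy the condition of Step 1 with $\delta$ arbitrarily close to $\delta_\star$.

For $\delta=\delta_\star$, the line $W(a)$ is the tangent to $1-\beta(1-a)^r$ at $a_\star$. Stationarity in (4.2) says that its slope is $W_\star/(3a_\star)$. By the inequality of arithmetic and geometric means,
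$$W(a)=\tfrac13W_\star(2+a/a_\star)\ge W_\star(a/a_\star)^{1/3}.$$
Thus $W(0)>0$ and $W(a)^3/a\ge W_\star^3/a_\star=\psi(\beta)$. Since $W$ is bounded away from zero on $[0,1]$, the right side of (A.12) is continuous in $\delta$ at $\delta_\star$. This completes the proof of (4.3).

### Derivation of the lower bound in (4.4)

Compare the curves $2\sigma$ and $2\sigma+g$, where $g(x)=4B\phi\{x/(Ch)\}$ and $\phi$ is as in the derivation of (7.1). For $C$ and $n$ large, both are in $\mathcal M$, and $\|g\|=O(1)$.

Take independent responses on $\{0,2\sigma,4\sigma\}$ with these means and variance $\sigma^2$. Their probabilities are $(\frac18,\frac34,\frac18)$ under the first curve, and differ from these by $O\{g(x_i)\}$ under the second. The chi-squared divergence of the joint laws is therefore at most $\exp(C\|g\|^2)-1=O(1)$.

The two means of $T$ differ by at least $2B$. The Cauchy–Schwarz inequality gives $\mathrm{Var}(T)\ge cB^2$ under the first curve, as required.
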